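# Networks of Spiking Neurons with Long Delays and Two Auxiliary Neurons Can Emulate Saturated-Linear Hopfield Nets for Unlimited Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Natschläger showed that a Hopfield net with $n$ saturated-linear units and synchronous update can be approximated by $n+O(1)$ spiking neurons in temporal coding. Their construction makes a small error in each step, which the net may amplify exponentially.

We show that this accumulation can be stopped completely. For postsynaptic potentials of finite duration with a linear onset, $n+2$ noise-free neurons that fire once per step can follow every computation of any such net within a prescribed error *for all time*. The construction uses precisely tuned multiple synapses, with delays of up to $n+1$ steps. Bounded noise at all neurons except a pacemaker acts only like noise in the Hopfield net itself.

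Error zero can be reached with two spikes per neuron and step. For continuous piecewise linear potentials, and steps that outlast refractory effects, the resulting spike count is optimal in the worst case up to an additive constant. The emulation for unlimited time also extends to leaky integrate-and-fire neurons with exponential synapses, provided that they receive a suitable continuous background oscillation.

## 1 Introduction

The timing of a single spike relative to an oscillation can carry an analog value [Hopfield, 1995]. This code permits fast computation at low firing rates, since a neuron whose postsynaptic potentials (PSP's) begin linearly can form a weighted sum of firing times [Maass, 1997]. On this basis [Maass and Natschläger, 1997] proved that every Hopfield net with $n$ saturated-linear units, arbitrary real weights and synchronous update can be approximated by $n$ spiking neurons and $O(1)$ auxiliary neurons.

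Their proof makes the error of *one step* arbitrarily small, and thereby the error of any fixed number of steps. It gives no control over longer computations. The error comes from imperfect saturation, and it matters even at fixpoints. For example, the net
$$x_1\mapsto\sigma(2x_1),\qquad x_2\mapsto\sigma(2x_2-x_1/2),$$
where $\sigma$ clips to $[-1,1]$, has the fixpoint $\langle 1,1/2\rangle$. If the saturated first unit is represented by $1+\delta$, then the error in the second unit after $k$ steps is $(2^k-1)\delta/2$, until this unit saturates too.

The exact simulations that we know of use more neurons or discontinuous potentials. Simulations of recurrent analog nets by separate spiking modules for arithmetic and comparison go back to [Maass, 1995]. In [Singh et al., 2023] feedforward ReLU nets are realized exactly with about three spiking neurons per hidden unit. In [Stanojevic et al., 2023] one non-leaky neuron per unit suffices, but the rectification is enforced by an external Dirac pulse that makes the potential jump.

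In rate coding, tracking bounds that are uniform in time hold under a contraction condition on the weights [Oh and Lee, 2026]. Stable periodic firing patterns are also constructed in [Frady and Sommer, 2019] and [Aguettaz and Loeliger, 2024]. These works aim at storing patterns, rather than at following every computation of a given net.

In this article we keep the neuron count, the single spike per step and the linear PSP onset of Maass and Natschläger, and obtain an error bound that holds for all inputs and *all times*. No symmetry, contraction or stability of the net is assumed. We use two auxiliary neurons: a pacemaker, and a *check neuron* whose firing time reports one linear combination of the previous state. This single number per step suffices to cancel the saturation errors of all $n$ neurons exactly. The price is $O(n^3)$ precisely tuned synapses and delays of up to $n+1$ steps. Both can be reduced by adding check neurons.

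We also determine the cost of removing the error altogether. It suffices to fire $n$ additional spikes per step. For continuous piecewise linear PSP's, and steps that outlast refractory effects, some nets need $n-1$ additional spikes already in the first step. In this model, one exact step therefore costs linearly many extra spikes, whereas arbitrarily accurate emulation forever costs two per step.

Section 2 contains these results. Section 3 treats leaky integrate-and-fire and passive compartmental neurons that are driven by a background oscillation. Conclusions are drawn in section 4.

## 2 Theoretical Results

A Hopfield net $\mathcal H$ with $n$ units is given by an arbitrary matrix $W\in\mathbb R^{n\times n}$. Its computation on an input $x(0)\in[-1,1]^n$ is
$$x(k+1)=F(x(k)),\qquad F(x)=\sigma(Wx), \tag{2.1}$$
where $\sigma(s)=\max(-1,\min(1,s))$ acts componentwise. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. We set $\omega=\max(1,\|W\|)$ and $s_+=\max(s,0)$.

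For spiking neurons we use the spike response model in the form of [Maass, 1997]. A synapse has a weight $w\ge0$, a delay $d>0$, and a response function $f$, which is either $f^E$ (excitatory) or $f^I$ (inhibitory). A presynaptic spike at time $t'$ adds $w f(t-t'-d)$ to the potential $P_v(t)$ of the postsynaptic neuron $v$. Multiple synapses and self-connections are allowed, and networks are finite.

Neuron $v$ fires as soon as $P_v(t)\ge\Theta(t-t'')$, where $t''$ is its last firing time. Before its first spike the threshold is a constant $\theta>0$. We assume that for some constants $0<\Delta\le\tau$:

**(A1)** $f^E\ge0$ and $f^I\le0$ are continuous and vanish outside $(0,\tau)$. On $[0,\Delta]$ they are linear, normalized so that $f^E(t)=t$ and $f^I(t)=-t$.

**(A2)** $\Theta\ge\theta$ everywhere, $\Theta=\infty$ on $(0,\Delta)$, and $\Theta=\theta$ on $[\tau,\infty)$.

*Noise of level $\nu$* means that an arbitrary continuous function $\beta_v$ with $|\beta_v|\le\nu\theta$ is added to $P_v$.

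The input is presented to a previously silent network by making neuron $v_i$ fire at time $-c\,x_i(0)$ and each auxiliary neuron at time $0$. We call this round $0$.

**Theorem 2.1** *Assume (A1) and (A2), and set $c=\Delta/10$ and $T=3\tau$. Let $\mathcal H$ be any Hopfield net (2.1), let $\varepsilon>0$, and let $L\in\{1,\dots,n\}$. Then there is a network $\mathcal S_{\mathcal H}$ consisting of neurons $v_1,\dots,v_n$, one pacemaker and $\lceil n/L\rceil$ check neurons, with $O(n^2L)$ synapses and delays below $(L+1)T$, that has the following properties.*

*For every input, and for all noise of level $\nu\le1/4$ at the neurons other than the pacemaker, each neuron fires exactly once in each round $[kT-2c,\,kT+2c]$, $k\ge0$, and at no other time. The pacemaker fires at the times $kT$. Write $kT-c\,y_i(k)$ for the firing times of $v_i$.*

*(a) Without noise, $\|y(k)-x(k)\|\le\varepsilon$ for all $k\ge0$. Moreover $x(k)$ is exactly a fixed linear function of the firing times in rounds $k-L+1,\dots,k$, measured relative to the pacemaker.*

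*(b) With noise, there is a sequence $\hat x(k)$ with $\hat x(0)=x(0)$ such that for all $k\ge0$*
$$\|y(k)-\hat x(k)\|\le\varepsilon,\qquad \|\hat x(k+1)-F(\hat x(k))\|\le10\,\omega\nu .$$

*(c) Without noise, each fixpoint of $\mathcal H$, given as input, yields a $T$-periodic firing pattern from round 1 on. For any input, the noise-free firing pattern converges if and only if the computation of $\mathcal H$ converges, and its limit is the pattern of the limiting fixpoint. If that fixpoint is asymptotically stable, then the limit superior of the distance of the noisy pattern from this periodic pattern tends to $0$ as $\nu\to0$.*

*In particular, for $L=n$ the network has $n+2$ neurons.*

The constants $c$ and $T$ depend only on the neuron model, and not on $n$, $W$ or $\varepsilon$.

The idea of the proof is to give the saturation error a convenient form. Neuron $v_i$ will apply the function $\sigma(s)+E_{ii}s$, with a small $E_{ii}>0$, to its weighted sum $s$. Its error is then a *linear* function of the previous state, whichever units are saturated. The receiving neurons can reconstruct this error from delayed spikes and subtract it.

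We first fix some terminology for timing. *Slot* $q$ has the local time $u=(t-3\tau q)/c$ and consists of the times with $-7\le u<-7+3\tau/c$. A spike at local time $-y$ has *value* $y$.

A *ramp of slope $\alpha$ at $b$* is a PSP of weight $|\alpha|\theta/c$ that starts at local time $b$. It is excitatory if $\alpha>0$ and inhibitory if $\alpha<0$. By (A1) it equals $\theta\alpha(u-b)_+$ for $u\le b+10$. All ramps used for computing will start in $[-6,4]$, so that this formula holds for them up to $u=4$.

Their later course is unknown, and we suppress it by inhibition. For an integer $b\in[-6,4]$, *blanking from $b$* consists of inhibitory ramps of a common slope $-K$ at all integers in $[b-1,\,3+\tau/c]$. For $b\le u\le4+\tau/c$, the ramp at $\lfloor u\rfloor-1$ contributes at most $-K\theta$. The computing PSP's are bounded in terms of their weights, and vanish for $u\ge4+\tau/c$. Hence for large $K$ the sum of all PSP's is at most $0$ from $u=b$ to the end of the slot, and the neuron cannot fire there.

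All these PSP's have ended by $u=3+2\tau/c$. This is at most $-7+3\tau/c$, because $\tau\ge10c$. After a spike at $u\le2$ the threshold also returns to $\theta$ within the slot. Thus we may analyze each slot separately.

The first lemma adapts the mechanism for weighted sums from [Maass, 1997].

**Lemma 2.2** *Let $\varphi:\mathbb R\to\mathbb R$ be an odd increasing bijection with finitely many linear pieces. Let $Q>0$ and coefficients $a_j$ satisfy $\varphi(Q)\le2$ and $4\sum_j|a_j|\le Q$. Suppose that in some slot a neuron receives*

1. *for each $j$, a ramp of slope $a_j/Q$ at $-4-y_j$, where $|y_j|\le2$, and a ramp of slope $-a_j/Q$ at $-4$;*
2. *ramps at fixed positions in $[-2,4]$ whose sum is $\theta\,(1+\varphi^{-1}(u)/Q)_+$ for $u\le4$;*
3. *blanking from 4.*

*Then under noise of level $\nu\le1/4$ it fires exactly once in this slot. The value of its spike lies in $(-2,2)$ and equals $\varphi(\sum_ja_jy_j+e)$ for some $|e|\le Q\nu$.*

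**Proof:** The ramps in item 2 exist because the function in question is continuous, piecewise linear, and zero for $u\le-\varphi(Q)$.

Set $s=\sum_ja_jy_j$. For $u\le4$, item 1 contributes
$$\frac\theta Q\sum_ja_j\big[(u+4+y_j)_+-(u+4)_+\big].$$
This has absolute value at most $\theta/2$, and it equals $\theta s/Q$ for $u\ge-2$. So the potential is at most $3\theta/4$ for $u\le-\varphi(Q)$. For $-\varphi(Q)\le u\le2$ it is
$$\theta+\frac\theta Q\big(s+\varphi^{-1}(u)+Q\beta_v/\theta\big),$$
which exceeds $\theta$ at $u=2$.

The neuron therefore fires first at some $u\in(-2,2)$ with $\varphi^{-1}(u)=-(s+e)$, where $|e|\le Q\nu$. Since $\varphi$ is odd, the value $-u$ equals $\varphi(s+e)$. The absolute refractory period prevents another spike up to $u=4$, and the blanking prevents one afterwards. ∎

The second lemma provides the reconstruction. In the language of control theory it constructs a deadbeat observer (see [Kailath, 1980]). For invertible matrices, the diagonal scaling in its first step is known from [Choi et al., 2012].

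**Lemma 2.3** *Let $\mu>0$ and $m=\lceil n/L\rceil$. There are a diagonal matrix $E$ with positive diagonal entries, a matrix $C\in\mathbb R^{m\times n}$, and a linear map on pairs of sequences*
$$\mathcal D(y,z)(k)=y(k)+\sum_{l=1}^{L-1}M_l\,y(k-l)+\sum_{l=0}^{L-1}N_l\,z(k-l) \tag{2.2}$$
*with the following properties. The numbers $\|E\|$, $\|C\|$ and $\sum_l\|M_l\|+\sum_l\|N_l\|$ are at most $\mu$. For every sequence $x:\mathbb Z\to\mathbb R^n$, the sequences*
$$y(k)=x(k)+EWx(k-1),\qquad z(k)=Cx(k-1) \tag{2.3}$$
*satisfy $\mathcal D(y,z)=x$.*

**Proof:** *Step 1: separating the eigenvalues.* The polynomial $g(t,e)=\det(I+t\operatorname{diag}(e)W)$ has degree at most one in each $e_i$. A repeated irreducible factor would therefore depend on $t$ alone. It would divide $g(t,0)=1$, which is impossible. By Gauss's lemma, $g$ is squarefree as a polynomial in $t$ over the field $\mathbb R(e)$.

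Unless $g=1$, its leading coefficient and its discriminant with respect to $t$ are thus nonzero polynomials in $e$. Choose a positive vector $e$ at which neither vanishes. If $g=1$, choose any positive $e$. Set $E_0=\operatorname{diag}(e)$ and $B_0=-E_0W$. Since $g(t,e)=\det(I-tB_0)$, all nonzero eigenvalues of $B_0$ are algebraically simple.

*Step 2: choosing the checks.* Let $B_0$ act on row vectors. Then $\mathbb R^n$ is the direct sum of an invariant subspace of dimension $n_1$ on which $B_0$ is invertible, and of nilpotent Jordan blocks of sizes $b_1,b_2,\dots$. The first subspace is cyclic, because its eigenvalues are simple. Hence the row space of $B_0^L$ is a direct sum of cyclic subspaces of dimensions $n_1$ and $(b_i-L)_+$.

A cyclic subspace of dimension $d$ with generator $h$ is spanned by the vectors $(hB_0^{aL})B_0^j$ with $0\le a<\lceil d/L\rceil$ and $0\le j<L$. Take the vectors $hB_0^{aL}$, for all these subspaces, as the rows of a matrix $C_0$. Their number is
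$$\lceil n_1/L\rceil+\sum_i\lceil(b_i-L)_+/L\rceil\;\le\;\lceil n_1/L\rceil+\sum_i\lfloor b_i/L\rfloor\;\le\; m .$$
Add zero rows if necessary. By construction there are matrices $G^0_j$ with $B_0^L=\sum_{j=0}^{L-1}G_j^0C_0B_0^j$.

*Step 3: scaling and decoding.* For $\delta>0$ set $E=\delta E_0$, $B=\delta B_0=-EW$, $C=\delta^{1/2}C_0$ and $G_j=\delta^{L-j-1/2}G_j^0$. Then
$$B^L=\sum_{j=0}^{L-1}G_jCB^j. \tag{2.4}$$
By (2.3) we have $x(k)=y(k)+Bx(k-1)$, and hence for $j\ge0$
$$x(k-L+j)=B^jx(k-L)+\sum_{l=0}^{j-1}B^ly(k-L+j-l).$$
Use this identity for $j=L$ and insert (2.4). Then use it for $j<L$ to eliminate the terms $CB^jx(k-L)$. This gives
$$x(k)=\sum_{l=0}^{L-1}B^ly(k-l)+\sum_{j=0}^{L-1}G_j\Big[z(k-L+j+1)-\sum_{l=0}^{j-1}CB^ly(k-L+j-l)\Big].$$
The right side has the form (2.2). As $\delta\to0$, the matrices $E$, $C$, $M_l$ and $N_l$ all tend to $0$. ∎

**Proof of Theorem 2.1:** Set $Q=8\omega$ and apply Lemma 2.3 with $\mu=\min(1/Q,\,\varepsilon/2)$. Let $y(k)$ and $z(k)$ be the values of the spikes of $v_1,\dots,v_n$ and of the check neurons in slot $k$. For $k<0$ set both to $0$. Define
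$$\hat x=\mathcal D(y,z).$$
Since $y(0)=x(0)$ and $z(0)=0$, we have $\hat x(0)=x(0)$.

In each slot $k\ge1$ we use Lemma 2.2 as follows.

| neuron | weighted sum | $\varphi(s)$ |
|---|---|---|
| $v_i$ | $(W\hat x(k-1))_i$ | $\sigma(s)+E_{ii}s$ |
| check neuron $i$ | $Q\,(C\hat x(k-1))_i$ | $s/Q$ |
| pacemaker | $0$ | $s/Q$ |

By (2.2), each weighted sum is a fixed linear combination of values from slots $k-L,\dots,k-1$. The absolute values of its coefficients add up to at most $\omega(1+\mu)$ in the first row and $Q\mu(1+\mu)$ in the second. Both bounds are at most $2\omega=Q/4$. In all rows $\varphi(Q)\le2$.

A value from slot $k-l$ is transmitted through a synapse with delay $lT-4c$. The matching ramp at $-4$ is supplied by the pacemaker spike of slot $k-l$, through a synapse with the same delay. If $k-l<0$, then both spikes are absent, in agreement with our convention that the value is $0$. Items 2 and 3 of Lemma 2.2 are supplied by the pacemaker spike of slot $k-1$, with delays below $2T$. This defines $\mathcal S_{\mathcal H}$ and gives the bounds on synapses and delays.

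No PSP arrives before slot 1, so only the imposed spikes occur until then. By induction and Lemma 2.2, each neuron fires exactly once in each slot $k\ge1$, with a value in $(-2,2)$. The pacemaker fires at $kT$, and
$$y(k)=F(\hat x(k-1))+EW\hat x(k-1)+\xi(k),\qquad z(k)=C\hat x(k-1)+\zeta(k), \tag{2.5}$$
where $\|\xi(k)\|\le(1+\mu)Q\nu\le9\omega\nu$ and $\|\zeta(k)\|\le\nu$. The second equation also holds for $k\le0$, with $\zeta(k)=0$. Since all values lie in $[-2,2]$, equation (2.2) gives
$$\|y(k)-\hat x(k)\|\le2\mu\le\varepsilon .$$

It remains to show that $\hat x$ follows the dynamics of $\mathcal H$. Set
$$r(k)=y(k)-\hat x(k)-EW\hat x(k-1).$$
Lemma 2.3, applied to the sequence $\hat x$, says that $\mathcal D(y-r,\,z-\zeta)=\hat x$. Subtracting this from $\mathcal D(y,z)=\hat x$ yields $\mathcal D(r,\zeta)=0$, that is,
$$r(k)=-\sum_{l=1}^{L-1}M_l\,r(k-l)-\sum_{l=0}^{L-1}N_l\,\zeta(k-l).$$
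Since $r(k)=0$ for $k<0$, induction gives $\|r(k)\|\le\mu\nu$ for all $k$. By (2.5),
$$\hat x(k)-F(\hat x(k-1))=\xi(k)-r(k)\qquad(k\ge1),$$
and the right side has norm at most $10\omega\nu$. This proves (b). For $\nu=0$ we get $\hat x(k)=x(k)$ for all $k\ge0$, which proves (a).

Without noise, the firing pattern is obtained from the computation by (2.3), and the computation from the firing pattern by (2.2). This proves the first two claims of (c). The pattern of a fixpoint $x^*$ has the values $\langle x^*+EWx^*,\,Cx^*\rangle$.

Finally let $x(k)\to x^*$, where $x^*$ is asymptotically stable, and let $\varrho>0$. There are a closed ball $U$ around $x^*$ and an integer $p\ge1$ such that all sets $F^j(U)$ lie within distance $\varrho$ of $x^*$, and $F^p(U)$ lies in the concentric ball of half the radius of $U$.

As $F$ is Lipschitz, (b) shows that over any fixed number of steps $\hat x$ departs by only $O(\nu)$ from the orbit of $F$ that starts at its current value. So for small $\nu$ it enters $U$, is back in $U$ every $p$ steps, and from then on stays within $2\varrho$ of $x^*$. The firing pattern differs from the one that (2.3) assigns to $\hat x$ by $\langle r,\zeta\rangle$, hence by at most $\nu$. The last claim follows. ∎

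Maass and Natschläger observed in simulations that memories can be stored in excitatory synapses alone. Theorem 2.1 has a rigorous variant in which $v_1,\dots,v_n$ are excitatory. We use the familiar device of shifting all weights and subtracting the shift through an interneuron (see [Parisien et al., 2008]).

**Corollary 2.4** *Under (A1) and (A2) and without noise, the bound $\|y(k)-x(k)\|\le\varepsilon$ for all inputs and all $k$ can be achieved with $T=6\tau$ by $n+4$ neurons that each fire once per period. Two auxiliary neurons have only inhibitory outgoing synapses, and all other neurons have only excitatory ones.*

**Proof:** Take $L=n$ and place round $k$ in slot $2k$. Use an excitatory and an inhibitory pacemaker with identical inputs, and let each ramp at a fixed position come from the pacemaker of the appropriate sign.

Add an inhibitory neuron that fires in slot $2k+1$ with a value $\bar y(k)$ equal to half the mean of the $n+1$ values in $y(k),z(k)$. Lemma 2.2 provides this with coefficients $1/(n+1)$, $Q=4$ and $\varphi(s)=s/2$.

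Each weighted sum $\sum_ja_jy_j$ in the first two rows of the table runs over the $n(n+1)$ values of the last $n$ rounds. Rewrite it as
$$\sum_j(a_j+2\omega)\,y_j-4\omega(n+1)\sum_{l=1}^n\bar y(k-l).$$
Now repeat the proof of Theorem 2.1 with $Q=32\omega n(n+1)$ and $\mu=\min(1/Q,\varepsilon/2)$. We still have $\sum_j|a_j|\le2\omega$. Hence all coefficients $a_j+2\omega$ are nonnegative, and the absolute values of the new coefficients add up to at most $Q/4$. ∎

We next ask what it costs to make the firing times themselves exact. Call a spike *extra* if it is neither imposed in round $0$ nor one of the required spikes of the neurons $v_i$ at the times $kT-c\,x_i(k)$.

**Theorem 2.5** *Assume (A1) and (A2), and that there is no noise.*

*(a) Let $c=\Delta/10$ and $T=9\tau$. For every net (2.1) there is a network consisting of $v_1,\dots,v_n$ and a pacemaker, with delays below $2T$, in which $v_i$ fires exactly at $kT-c\,x_i(k)$ for all inputs and all $k$. Each $v_i$ fires one extra spike per step, and the pacemaker fires only at the times $kT$.*

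*(b) Assume in addition that $f^E$ and $f^I$ are piecewise linear, and that $\Theta$ is infinite on some interval $(0,\tau_{\rm ref})$ and continuous and piecewise linear on $[\tau_{\rm ref},\infty)$, all with finitely many pieces. Let $n\ge2$, $c>0$ and $T\ge\tau+c$, and let $(Wx)_i=x_i+x_n$ for $i<n$. Suppose that a network, with any number of auxiliary neurons, makes each $v_i$ fire at $T-c\,x_i(1)$ for every input. Then for some input it fires at least $n-1$ extra spikes before time $T$.*

The network in (a) fires $n$ extra spikes before time $T$, so the two bounds differ by one. Part (b) also shows that Theorem 2.1 with $L=n\ge4$ would be false for $\varepsilon=0$.

**Proof of (a):** Place round $k$ in slot $3k$. The pacemaker is driven as before, and its spike at $kT$ supplies all ramps at fixed positions in slots $3k+1$, $3k+2$ and $3k+3$.

Set $Q=4\omega$ and $s=(Wx(k))_i$. By Lemma 2.2, with coefficients $-W_{ij}$ and $\varphi(s)=s/Q$, we make $v_i$ fire in slot $3k+1$ with the value $p=-s/Q$.

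Let $\rho=Q/(Q+1)$. Give $v_i$ two self-connections with delays $6\tau\mp c/\rho$. In slot $3k+3$ they turn this spike into a ramp of slope $-\rho$ at $-p-1/\rho$ and a ramp of slope $\rho$ at $-p+1/\rho$. The pacemaker adds a ramp of slope $1$ at $-2$, and blanking from $4$. For $u\le3$ the potential is
$$\theta\big[(u+2)_+-1-\sigma(\rho(u+p))\big].$$
It is at most $0$ for $u\le-2$, and strictly increasing afterwards since $\rho<1$. It equals $\theta$ when $u=\sigma(\rho(u+p))$.

The solution of this equation is $u=\sigma(Qp)$. Indeed, for $|Qp|\le1$ we have $\rho(Qp+p)=Qp$. For $Qp>1$ we have $\rho(1+p)>1$, and the case $Qp<-1$ is symmetric. So $v_i$ fires once in this slot, with the value $-\sigma(Qp)=\sigma(s)=x_i(k+1)$.

Each spike of $v_i$ also passes through the synapses meant for its other spike. A spike in slot $3k$ passes through the two self-connections, and a spike in slot $3k+1$ through the synapses with delay $3\tau-4c$. All resulting PSP's start in slot $3k+2$, at local times in $[-6,4]$. Blanking from $-6$ in that slot makes them harmless. ∎

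**Proof of (b):** Suppose that at most $q$ extra spikes occur before $T$ for each input. Consider the inputs
$$x_n=a,\qquad x_i=1-a+h_i\quad(i<n),$$
with $a\in(0,1)$ fixed and $h\in\mathbb R^{n-1}$ small. For $i<n$, neuron $v_i$ must fire at
$$t_i=T-c-c\min(h_i,0).$$
All required spikes of round 1 occur at or after $T-c$, and all delays are positive. So for small $h$ none of them affects any potential up to the times $t_i<T$.

Choose $a$ so that, for $h=0$, no PSP caused by the input spikes of $v_1,\dots,v_n$ is at a breakpoint at time $T-c$. This excludes only finitely many values of $a$. For small $h$ and for $t$ near $T-c$, the imposed spikes then contribute to $P_{v_i}(t)$ the amount $(\Lambda h)_i$ plus a piecewise linear function of $t$ alone. Here $\Lambda$ is a fixed square matrix of order $n-1$.

Let $R\subseteq\{1,\dots,n-1\}$ be maximal under inclusion such that $\det\Lambda_{RR}\ne0$, where the empty determinant is $1$. We restrict attention to the open set of small $h$ with $h_i>0$ for $i\in R$ and $h_i<0$ for $i\notin R$.

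Divide this set into finitely many classes according to the following data:

- the number of extra spikes before $T$, and the neurons that fire them;
- for each $i<n$, which spike of $v_i$ is its last one before $t_i$;
- the set $Z$ of those $i$ for which that spike precedes $t_i$ by exactly $\tau_{\rm ref}$;
- for each $i\notin Z$, the linear piece of each PSP at $v_i$, and of its threshold, that is in force just before $t_i$.

Fix one class. The input spike of $v_i$ precedes $t_i$ by more than $\tau$, so it no longer affects the threshold. For $i\notin Z$, potential minus threshold is negative just before $t_i$, and zero at $t_i$ by continuity. Its slope $m_i$ just before $t_i$ is therefore positive, and it is determined by the class. We obtain
$$(\Lambda h)_i+m_it_i+(\text{a linear form in the extra firing times})=\text{const}\qquad(i\notin Z). \tag{2.6}$$
For $i\in Z$ we have instead
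$$t_i-(\text{the time of an extra spike of }v_i)=\tau_{\rm ref}. \tag{2.7}$$
After substituting for $t_i$, these are $n-1$ affine equations in $h$ and the extra firing times. We claim that their linear parts are independent.

Let $J=R\cup\{i:i\notin Z\}$. Let $D$ be the diagonal matrix on $J$ with $D_{ii}=0$ for $i\in R$ and $D_{ii}=c\,m_i$ otherwise. Expansion into principal minors gives
$$\det(\Lambda_{JJ}-D)=\sum_{R\subseteq S\subseteq J}\det\Lambda_{SS}\prod_{i\in J\setminus S}(-D_{ii})=\det\Lambda_{RR}\prod_{i\in J\setminus R}(-D_{ii})\ne0,$$
where the second equality uses the maximality of $R$.

So the equations (2.6) are independent already in the unknowns $h_j$, $j\in J$. These unknowns do not occur in (2.7). The equations (2.7) are independent of each other, since each involves a different extra spike. This proves the claim.

There are at most $n-1+q$ unknowns. Hence the vectors $h$ in one class lie in an affine subspace of dimension at most $q$. Finitely many such subspaces cover a nonempty open subset of $\mathbb R^{n-1}$, and therefore $q\ge n-1$. ∎

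## 3 Leaky Integrate-and-Fire and Compartmental Neurons

Maass and Natschläger tested their mechanism on more detailed neuron models through simulations. In such models a PSP has no exactly linear segment, and neither PSP's nor reset effects end after finite time. Approximate linearity would not suffice here, since it would introduce a new error in every step. We show that multiple synapses remove both difficulties exactly, provided that a suitable background oscillation is available.

In this section a neuron $v$ fires when
$$P_v(t)=b_v(t)+\sum_{\text{spikes }t'\text{ of }v}\eta(t-t')+\sum_{\text{synapses}}\ \sum_{\text{presynaptic spikes }t'}w\,f(t-t'-d)$$
reaches $\theta$. Here $b_v$ is the background potential, $\eta$ describes the reset, and weights may have either sign. There is no noise. Round $0$ is imposed, and the network runs freely from time $T/2$ on. We assume that for some positive constants $t_0$, $\Delta$ and $\eta_0$:

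**(B1)** $f$ is continuous and vanishes for $t\le0$. For $t\ge t_0$ it equals a nonempty finite sum $p(t)=\sum_rp_r(t)e^{-\lambda_rt}$, with distinct $\lambda_r>0$ and nonzero real polynomials $p_r$.

**(B2)** $\eta$ is bounded, vanishes for $t\le0$, and is at most $-\eta_0$ on $(0,\Delta]$. For $t\ge t_0$ it equals a linear combination of translates of $p$.

The translates of $p$ span a finite-dimensional space $X$. This space is closed under differentiation, and so it contains each function $e^{-\lambda_rt}$.

The assumptions therefore hold for the standard leaky integrate-and-fire neuron with exponential synaptic currents. There $\eta(t)=-\theta e^{-t/\tau_m}$, and $f$ is proportional to $e^{-t/\tau_m}-e^{-t/\tau_s}$ or to $te^{-t/\tau_m}$. They also hold for a passive compartmental neuron with exponential synaptic currents at one site, if a spike removes a fixed charge from the soma and every decay mode of the resulting response also occurs in the PSP.

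**Theorem 3.1** *Assume (B1) and (B2), and let $\lambda$ be one of the rates $\lambda_r$. There is a period $T$, depending only on the neuron model and on $\lambda$, such that the following holds for every net (2.1), every $\varepsilon>0$ and every $0<c\le\min(\Delta,1/\lambda)/10$.*

*There is a network of $n+2$ neurons, with multiple synapses, delays of $O(n)$ periods and suitably chosen continuous $T$-periodic background potentials, in which each neuron fires once per round. If the input is presented by firing $v_i$ at time $\lambda^{-1}\ln(1-\lambda c\,x_i(0))$ and the two auxiliary neurons at time $0$, then $v_i$ fires at times $kT-c\,\tilde x_i(k)$ with*
$$\|\tilde x(k)-x(k)\|\le\varepsilon+4\lambda c\qquad\text{for all }k\ge0 .$$

The exponential change of the time variable in the proof is borrowed from [Mostafa, 2018]. The cancellation of tails by finite differences is the usual construction of exponential splines [Unser and Blu, 2005].

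**Proof:** The translates $p(\cdot-d)$ with $d>\Delta$ already span $X$. Indeed, a linear functional that vanishes on them vanishes on all translates, by analyticity in $d$. So every function in $X$ is, for large $t$, the total response of a finite bundle of synapses with delays above $\Delta$.

We use this twice. First, we give each neuron a bundle of self-connections that cancels the tail of $\eta$. The combined reset then has bounded support and still equals $\eta$ on $(0,\Delta]$.

Second, we choose a bundle with response $\kappa_0$ and a time $t_1>\Delta$ such that $\kappa_0(t)=e^{-\lambda t}$ for $t\ge t_1-\Delta$. With $t_2=t_1+\Delta$, the bundle with response
$$\kappa(t)=e^{\lambda t_1}\big[\kappa_0(t)-e^{-\lambda t_2}\kappa_0(t-t_2)\big]$$
is supported in $[0,2t_1]$ and satisfies $\kappa(t_1+t)=e^{-\lambda t}$ for $|t|\le\Delta$. Choose $\tau\ge2t_1$ so that the combined reset is supported in $[0,\tau]$, and set $T=4\tau$.

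In round $k$ we use the local time $u=(t-kT)/c$. We now define the value of a spike at local time $u$ as
$$Y(u)=\frac{1-e^{\lambda cu}}{\lambda c}.$$
This function is decreasing, and the input spikes have the values $x_i(0)$. Since $|\ln(1-a)+a|\le a^2$ for $|a|\le1/2$, a spike with a value $y\in[-2,2]$ satisfies
$$|u+y|\le4\lambda c,\qquad\text{and in particular }|u|<3. \tag{3.1}$$

It suffices to reproduce the noise-free conclusion of Lemma 2.2 for this notion of value. The proof of Theorem 2.1(a) with $L=n$ then applies unchanged, and (3.1) gives the stated bound.

So let $\varphi$, $Q$ and $a_j$ be as in Lemma 2.2. Send a spike of value $y_j$ from round $k-l$ through the bundle $\kappa$, with an additional delay $lT-t_1$. The response is confined to $|t-kT|<T/2$, and for $|u|\le4$ it equals
$$e^{-\lambda cu}(1-\lambda c\,y_j).$$
Multiply the weights of this bundle by $-\gamma a_j/(\lambda c)$, where $\gamma>0$ is chosen below. Add the same bundle from the pacemaker with the opposite sign. As before, both are inactive if $k-l<0$. With $s=\sum_ja_jy_j$, all these bundles together contribute exactly $\gamma s\,e^{-\lambda cu}$ for $|u|\le4$.

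Let $I$ be the $T$-periodic set of times whose local time in some round $k\in\mathbb Z$ satisfies $|Y(u)|\le\varphi(Q)$. By (3.1) these local times lie in $(-3,3)$. Let $b^0$ be a continuous $T$-periodic function that equals $\theta-\gamma e^{-\lambda cu}\varphi^{-1}(Y(u))$ for $|u|\le4$, and set
$$b_v(t)=b^0(t)-K\operatorname{dist}(t,I).$$
For $|u|\le4$, and until the neuron fires, its potential is
$$\theta+\gamma e^{-\lambda cu}\big(s-\varphi^{-1}(Y(u))\big)-K\operatorname{dist}(t,I). \tag{3.2}$$
This is below $\theta$ as long as $Y(u)>\varphi(s)$. It equals $\theta$ when $Y(u)=\varphi(s)$, because $|s|\le Q$ implies that this time belongs to $I$. Hence the spike has the value $\varphi(s)$.

Choose $\gamma$ so small that the middle term in (3.2) is below $\eta_0$ for all $|s|\le Q$ and $|u|\le4$. Since $7c\le\Delta$, the reset then prevents a second spike up to $u=4$.

In the rest of the period $|t-kT|\le T/2$ we have $\operatorname{dist}(t,I)\ge c$, and all other terms of the potential are bounded independently of $K$. For large $K$ no spike occurs there. Finally, the combined reset ends before $kT+T/2$, so it does not affect the next round. ∎

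## 4 Conclusions

A Hopfield net with $n$ saturated-linear units and synchronous update can be followed for unlimited time, to any prescribed accuracy, by $n+2$ noise-free spiking neurons that fire once per step. This holds for PSP's of finite duration with a linear onset. With a tailored background oscillation it also holds for leaky integrate-and-fire neurons with exponential synapses. Each firing time still carries a small saturation error, but none of it enters the next weighted sum. Under the assumptions of Theorem 2.5(b), removing the error from the firing times themselves requires, for some nets, about twice as many spikes.

These results concern what the models can do in principle. The cancellation needs exact weights and delays, and some pacemaker weights grow without bound as $\varepsilon\to0$. Under noise, an unstable Hopfield net leaves its own noise-free computation, and Theorem 2.1(b) guarantees only that the spiking network behaves like such a perturbed net.

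Two questions remain open. The first is whether long delays are necessary when there are only $O(1)$ auxiliary neurons and every neuron fires once per step. For invertible $W$, identity (2.4) forces $mL\ge n$ with $m$ check neurons, so our decoder cannot do better, but we have no such bound for arbitrary networks. The second is whether the background oscillation in Theorem 3.1 can be dispensed with.
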